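# A DIRECT PROOF OF THE CONVERGENCE OF THE RT ALGORITHM FOR RENEWAL PROCESSES

Claude

*Autonomous unpublished manuscript*

> Vardi's RT algorithm estimates a lifetime distribution, on a fixed finite set of points, from discrete stationary renewal processes observed through windows. Assuming that at least one failure is observed and that the starting vector is positive, we give an elementary, self-contained proof that the likelihood increases and that the whole sequence of iterates converges to a fixed point satisfying the Kuhn-Tucker conditions. The same argument shows that the limit maximizes the likelihood among all distributions on those points.

*Key words and phrases.* Renewal process, maximum likelihood, RT algorithm, censoring, length biasing.

**1. Introduction.** We give a new proof of the main theorem of Vardi (1982a), which concerns the RT algorithm for lifetime data collected through observation windows. The theorem says that, when at least one failure has been seen, the algorithm converges monotonically from any positive start to a fixed point satisfying the Kuhn-Tucker conditions. The original proof constructs an auxiliary two-sample problem with incomplete data, solves its M-step by the length-bias theorem of Vardi (1982b), and then invokes the EM theorem of Dempster, Laird and Rubin (1977) and Convergence Theorem A of Zangwill (1969). Our proof works directly with the updating formula and needs none of these. Its tools are Jensen's inequality, two tangent lines to $1/u$, and Taylor's formula.

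The proof also supplies a step that the original leaves out. Zangwill's theorem shows that limit points are fixed points, but not that there is only one limit point; see Boyles (1983) and Wu (1983) for this distinction. Here the fixed points can fill a segment, so an argument is required. General methods for proving convergence of iterates in nonconcave problems rest on Łojasiewicz-type inequalities; see Noll (preprint) for EM, and Chen and So (2026) and Salek and Hayashi (2026) for related iterations. We use no such inequality. Instead we follow the Kullback-Leibler distance from a limit point, as Csiszár and Tusnády (1984) and Vardi, Shepp and Kaufman (1985) did for concave log likelihoods. The ingredient that replaces concavity is a way of dividing each observation between an unbiased and a length-biased sample (Lemma 3.2).

In Section 2 we describe the algorithm and state the theorem, together with a complement on global optimality. The proofs are in Section 3. In Section 4 we comment on other sampling designs.

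**2. The setting and the theorem.**

2.1 *The likelihood.* The data are four lists of positive integers: complete lifetimes $\mathbf X$, lifetimes censored on the left $\mathbf Y$, on the right $\mathbf Z$, and on both sides $\mathbf W$. Their sizes are $n_x,n_y,n_z,n_w$, and we put
$$m=n_x+n_z,\qquad n=n_y+n_w .$$
As in Vardi (1982a), we assume throughout that at least one failure is observed, so that $n_y=n_z\ge1$. Each member of $\mathbf W$ is a window length plus one, and so is at least 2.

Let $t_1<\dots<t_h$ be the distinct observed values, and fix an integer $t_{h+1}=M>t_h$. The letters $p,q$ denote probability vectors on these $h+1$ points, and $\mu(p)=t\cdot p$ is the mean of $p$. Number the observations $j=1,\dots,m+n$. To observation $j$, with value $v$, attach the vector $a_j$ with coordinates
$$
a_{jk}=\begin{cases} I[t_k=v] & \text{for an observation in }\mathbf X,\\ I[t_k\ge v] & \text{for an observation in }\mathbf Y\text{ or }\mathbf Z,\\ (t_k-v+1)^+ & \text{for an observation in }\mathbf W.\end{cases}\tag{2.1}
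$$
The likelihood, formula (2.17) of Vardi (1982a), is
$$\mathcal L(p)=\mu(p)^{-n}\prod_j a_j\cdot p .$$
Where $\mathcal L(p)>0$, the Lagrangian $\ell(p)=\log\mathcal L(p)-m(\sum_kp_k-1)$ has gradient $g(p)-d(p)$, with
$$g_k(p)=\sum_j\frac{a_{jk}}{a_j\cdot p},\qquad d_k(p)=m+\frac{nt_k}{\mu(p)} .$$
Every $g_k(p)$ is positive, because each $t_k$ with $k\le h$ is observed and some observation is censored. Also
$$g(p)\cdot p=d(p)\cdot p=m+n. \tag{2.2}$$

2.2 *The algorithm.* Given $p$, one step of the RT algorithm computes $r_k=p_kg_k(p)$, solves the first equation below for $\mu'$, and defines $p'$ by the second:
$$\sum_k\frac{r_kt_k}{m\mu'+nt_k}=1,\qquad p'_k=\frac{r_k\mu'}{m\mu'+nt_k}. \tag{2.3}$$
The sum is strictly decreasing in $\mu'>0$. By (2.2) it is at least 1 at $t_1$ and at most 1 at $M$, so there is exactly one root. The first equation says that $t\cdot p'=\mu'$. Summing $p'_k(m+nt_k/\mu')=r_k$ over $k$ then gives $\sum_kp'_k=1$. Thus $p'$ is a probability vector, positive if $p$ is positive, and
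$$p'_k\,d_k(p')=p_k\,g_k(p)\quad\text{for all }k. \tag{2.4}$$
By uniqueness of the root, $p$ is a fixed point exactly when $p_kd_k(p)=p_kg_k(p)$ for all $k$.

**THEOREM 1** (Vardi). *Suppose at least one failure is observed, and let $p^{(0)},p^{(1)},\dots$ be the RT iterates from a positive probability vector $p^{(0)}$. Then $\mathcal L(p^{(i+1)})>\mathcal L(p^{(i)})$ unless $p^{(i+1)}=p^{(i)}$. The sequence converges to a fixed point $p^*$, and for all $k$*
$$p_k^*\,\frac{\partial\ell}{\partial p_k}(p^*)=0, \tag{2.5}$$
$$\frac{\partial\ell}{\partial p_k}(p^*)\le0\quad\text{if } p_k^*=0. \tag{2.6}$$

The proof yields the following complement at almost no extra cost.

**THEOREM 2.** *Suppose at least one failure is observed. Every probability vector $p^*$ with $\mathcal L(p^*)>0$ that satisfies (2.5) and (2.6) maximizes $\mathcal L$ over the probability vectors on $t_1,\dots,t_{h+1}$. In particular, the limit in Theorem 1 does.*

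REMARK. Vardi (1982a) obtains this sufficiency when $\mathbf W$ is empty and every observed value occurs in $\mathbf X$. Soon and Woodroofe (1996) study the estimation problem in continuous time. We have not compared Theorem 2 with their results, and claim no priority over them.

EXAMPLE. Take two windows of two days each, with a single failure, on the first day of one window. Then $\mathbf Y=\{1\}$, $\mathbf Z=\{2\}$ and $\mathbf W=\{3\}$. Let $M=6$. At each of the points $p=(0,\,3\alpha-1,\,2-4\alpha,\,\alpha)$, $\frac13\le\alpha\le\frac12$, we have $g=(1,2,\frac52,4)$ and $d=(\frac32,2,\frac52,4)$. All of them are therefore Kuhn-Tucker fixed points, so Theorem 1 cannot be proved by showing that such points are isolated.

**3. Proof of Theorem 1.** For $p$ positive, let $K(q,p)=\sum_kq_k\log(q_k/p_k)$, with $0\log0=0$. Write $\tilde p_k=t_kp_k/\mu(p)$ for the length-biased version of $p$, and define
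$$D(q,p)=mK(q,p)+nK(\tilde q,\tilde p)=\sum_kq_kd_k(q)\log\frac{q_k}{p_k}-n\log\frac{\mu(q)}{\mu(p)}. \tag{3.1}$$
The inequality $\log x\ge2(1-x^{-1/2})$ gives $K(q,p)\ge\sum_k(\sqrt{q_k}-\sqrt{p_k})^2$. Since $m\ge1$, it follows that
$$D(q,p)\ge\sum_k(\sqrt{q_k}-\sqrt{p_k})^2. \tag{3.2}$$

The first lemma is the familiar Jensen argument behind EM, applied directly to (2.4).

**LEMMA 3.1.** *If $p$ is positive, then $\log\mathcal L(p')-\log\mathcal L(p)\ge D(p',p)$.*

PROOF. For each $j$, apply Jensen's inequality with weights $a_{jk}p_k/(a_j\cdot p)$. Summing over $j$ and using (2.4), we get
$$\sum_j\log\frac{a_j\cdot p'}{a_j\cdot p}\ \ge\ \sum_kp_kg_k(p)\log\frac{p'_k}{p_k}\ =\ \sum_kp'_kd_k(p')\log\frac{p'_k}{p_k}.$$
Now subtract $n\log\{\mu(p')/\mu(p)\}$. ∎

In the next two lemmas $p^*$ is any fixed point with $\mathcal L(p^*)>0$, and a star denotes evaluation at $p^*$. Put
$$\lambda=n/\mu^*,\qquad \gamma=m+\lambda,\qquad b_j=a_j/(a_j\cdot p^*),\qquad J=\{k:g_k^*\le d_k^*\}.$$
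Then $g^*=\sum_jb_j$ and $d_k^*=\gamma+\lambda(t_k-1)$. The set $J$ contains the support of $p^*$, on which $g^*=d^*$. We divide $g^*$ into two parts that match the two terms of $d^*$.

**LEMMA 3.2.** *There are weights $\theta_j\in[0,1]$ such that $G=\sum_j\theta_jb_j$ and $H=\sum_j(1-\theta_j)b_j$ satisfy*
$$G_k\le\gamma,\qquad H_k\le\lambda(t_k-1)\qquad(k\in J), \tag{3.3}$$
*with equality in both when $p_k^*>0$.*

PROOF. Let $A$ be the sum of the $b_j$ over $\mathbf Y$ and $\mathbf Z$, and $B$ their sum over $\mathbf W$. By (2.1), $A_k$ and $B_k$ are nondecreasing in $k$. Because members of $\mathbf W$ are at least 2, $B_k$ vanishes if $t_k=1$, and $B_k/(t_k-1)$ is nondecreasing over $t_k>1$.

The vector $A$ is a sum of step functions. Take the steps from left to right, giving them weight 1 until their total height reaches $\gamma$, with a fractional weight if needed, and weight 0 afterwards. Give every observation in $\mathbf W$ the weight $1-\kappa$, where $\kappa$ is the largest number in $[0,1]$ such that $\kappa B_k\le\lambda(t_k-1)$ on $J$. The censored observations then contribute to $G_k$ and $H_k$ the amounts
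$$G_k^0=\min(A_k,\gamma)+(1-\kappa)B_k,\qquad H_k^0=\max(\kappa B_k,\ A_k+\kappa B_k-\gamma).$$
On $J$ we have $A_k+B_k\le\gamma+\lambda(t_k-1)$, and hence $H_k^0\le\lambda(t_k-1)$. If $\kappa=1$, clearly $G_k^0\le\gamma$. If $\kappa<1$, the monotonicity of $B_k/(t_k-1)$ gives $\kappa B_l=\lambda(t_l-1)$ at $l=\max J$. So for $k\in J$ we again have
$$G_k^0\le A_l+B_l-\lambda(t_l-1)\le\gamma .$$

The observations in $\mathbf X$ with value $t_k$ affect only coordinate $k$, and for $k\in J$ they contribute
$$g_k^*-G_k^0-H_k^0\le(\gamma-G_k^0)+\{\lambda(t_k-1)-H_k^0\}.$$
Both terms on the right are nonnegative, so this contribution can be divided without violating (3.3). Finally, if $p_k^*>0$ then $G_k+H_k=d_k^*$, which forces both equalities. ∎

**LEMMA 3.3.** *If $\mathcal L(p)>0$ and $s=\mu^*/\mu(p)$, then*
$$\{g(p)-d(p)\}\cdot p^*\ \ge\ \lambda(1-s)^2-M^2\sum_{k\notin J}g_k^*p_k .$$

PROOF. For $u>0$ we have $1/u\ge2-u$ and $1/u\ge2s-s^2u$. Average these with weights $\theta_j$ and $1-\theta_j$ at $u=b_j\cdot p$, and sum over $j$. Since $b_j\cdot p^*=1$,
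$$g(p)\cdot p^*=\sum_j\frac1{b_j\cdot p}\ \ge\ G\cdot(2p^*-p)+H\cdot(2sp^*-s^2p).$$
By Lemma 3.2, and because $s\le M$, the right side is at least
$$\gamma+\lambda\{2s(\mu^*-1)-s^2(\mu(p)-1)\}-M^2\sum_{k\notin J}g_k^*p_k .$$
As $s\mu(p)=\mu^*$ and $\lambda\mu^*=n$, the first two terms add up to $m+ns+\lambda(1-s)^2$. It remains to note that $d(p)\cdot p^*=m+ns$. ∎

PROOF OF THEOREM 1. Let
$$\eta_i^2=\sum_k\Big(\sqrt{p_k^{(i+1)}}-\sqrt{p_k^{(i)}}\Big)^2 .$$
Lemma 3.1 and (3.2) give the asserted monotonicity and, since $\mathcal L$ is bounded, $\sum_i\eta_i^2<\infty$. Let $p^*$ be a limit point of the iterates. Then $\mathcal L(p^*)\ge\mathcal L(p^{(0)})>0$, so $g$ is continuous at $p^*$. Since $\eta_i\to0$, passing to the limit in (2.4) shows that $p^*$ is a fixed point. This is (2.5).

Put $V_i=D(p^*,p^{(i)})$. We claim that there are a neighborhood $U$ of $p^*$ and constants $c,i_0$ such that
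$$V_{i+1}\le V_i+c\,\eta_i^2\qquad\text{whenever } i\ge i_0\text{ and }p^{(i)}\in U. \tag{3.4}$$
Write $p,p',\eta$ for $p^{(i)},p^{(i+1)},\eta_i$, and put $s=\mu^*/\mu(p)$, $s'=\mu^*/\mu(p')$. For $U$ small and $i_0$ large, both $p$ and $p'$ are close to $p^*$. The constants implied by $O(\cdot)$ below do not depend on $i$.

If $k\notin J$, then by (2.4) and continuity
$$p'_k/p_k=g_k(p)/d_k(p')\ge1+\delta \tag{3.5}$$
for a fixed $\delta>0$. Since $p_k(\sqrt{p'_k/p_k}-1)^2\le\eta^2$, this gives $p_k=O(\eta^2)$. Lemma 3.3 therefore yields
$$\{g(p)-d(p)\}\cdot p^*\ge\lambda(1-s)^2-O(\eta^2). \tag{3.6}$$

Next, $|p'_k-p_k|\le2\eta$ for all $k$. Hence $s'-s=O(\eta)$, and $p'_k/p_k-1=O(\eta)$ on the support of $p^*$. Also $d_k^*-d_k(p')=\lambda t_k(1-s')$. With $R=\eta^2+\lambda\eta|1-s|$, Taylor's formula and (2.4) give, for $p_k^*>0$,
$$d_k^*\log\frac{p'_k}{p_k}=d_k(p')\Big(\frac{p'_k}{p_k}-1\Big)+O(R)=g_k(p)-d_k(p')+O(R).$$
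Similarly,
$$n\log\frac{s'}s=n(s'-s)+O(R)=\{d(p')-d(p)\}\cdot p^*+O(R).$$
Substituting in (3.1), we obtain
$$V_i-V_{i+1}=\sum_kp_k^*d_k^*\log\frac{p'_k}{p_k}+n\log\frac{s'}s=\{g(p)-d(p)\}\cdot p^*+O(R).$$
By (3.6) this is at least $\lambda(1-s)^2-c_1\lambda\eta|1-s|-c_1\eta^2$ for some constant $c_1$. Completing the square in $|1-s|$ proves (3.4).

We finish with the usual argument for quasi-Fejér sequences (see Combettes, 2001). By (3.2), if $\varepsilon>0$ is small enough then $V_i<\varepsilon$ implies $p^{(i)}\in U$. Since $V_i\to0$ along a subsequence, some $i_1\ge i_0$ satisfies
$$V_{i_1}+c\sum_{i\ge i_1}\eta_i^2<\varepsilon .$$
By (3.4) and induction, $V_i<\varepsilon$ for all $i\ge i_1$. Thus $V_i\to0$, and $p^{(i)}\to p^*$ by (3.2).

The last step is Vardi's. If some $k$ were outside $J$, then (3.5) would now hold for all large $i$, and the positive numbers $p_k^{(i)}$ would tend to infinity. So $g_k^*\le d_k^*$ for every $k$, which gives (2.6). ∎

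PROOF OF THEOREM 2. By (2.5) and (2.6), $p^*$ is a fixed point and $J$ contains every index. Lemma 3.3 and (2.2) then give $\nabla\ell(p)\cdot(p^*-p)\ge0$ whenever $\mathcal L(p)>0$. For such a $p$, the likelihood is positive on the whole segment from $p$ to $p^*$. Applying the inequality at each point of the segment shows that $\mathcal L$ is nondecreasing along it. ∎

**4. Other sampling designs.** Apart from the form (2.1) of the likelihood, the proofs use only three facts: $m\ge1$, all members of $\mathbf W$ are at least 2, and each coordinate is positive in at least one $a_j$. They do not use $n_y=n_z$, and they remain valid when $n=0$. Both theorems therefore hold for the other designs in Section 4.1 of Vardi (1982a) whenever these three conditions are met. They also hold, with $M$ replaced by $t_h$, when the extra point $t_{h+1}$ is omitted; the third condition is then automatic. The condition $m\ge1$ is already needed to define the algorithm, since for $m=0$ every $\mu'$ solves the first equation in (2.3).

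## REFERENCES

BOYLES, R. A. (1983). On the convergence of the EM algorithm. *J. Roy. Statist. Soc. B* **45** 47–50.

CHEN, H. and SO, A. M.-C. (2026). On the iterate convergence of Bregman projected gradient method. arXiv:2608.05035.

COMBETTES, P. L. (2001). Quasi-Fejérian analysis of some optimization algorithms. In *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, 115–152. Elsevier, Amsterdam.

CSISZÁR, I. and TUSNÁDY, G. (1984). Information geometry and alternating minimization procedures. *Statist. Decisions*, Suppl. **1** 205–237.

DEMPSTER, A. P., LAIRD, N. M. and RUBIN, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. Roy. Statist. Soc. B* **39** 1–38.

NOLL, D. Convergence of the EM algorithm via proximal techniques. Preprint, Université de Toulouse.

SALEK, F. and HAYASHI, M. (2026). Relative-entropy geometry and convergence in nonconvex wiretap optimization. arXiv:2610.18785.

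SOON, G. and WOODROOFE, M. (1996). Nonparametric estimation and consistency for renewal processes. *J. Statist. Plann. Inference* **53** 171–195.

VARDI, Y. (1982a). Nonparametric estimation in renewal processes. *Ann. Statist.* **10** 772–785.

VARDI, Y. (1982b). Nonparametric estimation in the presence of length bias. *Ann. Statist.* **10** 616–620.

VARDI, Y., SHEPP, L. A. and KAUFMAN, L. (1985). A statistical model for positron emission tomography. *J. Amer. Statist. Assoc.* **80** 8–20.

WU, C. F. J. (1983). On the convergence properties of the EM algorithm. *Ann. Statist.* **11** 95–103.

ZANGWILL, W. I. (1969). *Nonlinear Programming: A Unified Approach.* Prentice-Hall, Englewood Cliffs, N.J.
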